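# A Short Pathwise Convergence Proof for a Single-Loop Stochastic Bilevel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop stochastic bilevel algorithm S2-FOBA was introduced by Song, Zeng, Zhang and Zhang to train neural networks for optimal control of obstacle problems. Their convergence theorem gives expected descent of a merit function and a stationarity rate. We give a short, self-contained proof of the whole theorem, with the same merit function and step-size schedules. The proof treats an entire iteration deterministically. One radius bounds both the bias of the search direction and the next tracking error, and adding the two resulting inequalities cancels their cross term. Expectation is taken once, at the end. No results on Moreau envelopes or stochastic gradient methods are imported.

**Keywords:** bilevel optimization, Moreau envelope, gradient descent ascent, convergence analysis

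## 1. Introduction

A single-loop bilevel method replaces each lower-level solve by one stochastic gradient step. The iterations are cheap, but the outer search direction is biased and the inner variable follows a moving target. A convergence proof has to control both effects together with the sampling noise. This paper simplifies that task for the Single-Loop Stochastic First-Order Bilevel Algorithm (S2-FOBA) of [1].

### 1.1. Model

Let $j$ and $e$ be smooth functions of a finite-dimensional variable $\theta=(\theta_y,\theta_u)$. The problem of interest is

$$
\min_{\theta}\ j(\theta)\quad\text{s.t.}\quad \theta_y\in\arg\min_z e(z,\theta_u). \tag{1}
$$

In [1], $\theta_y$ and $\theta_u$ are the parameters of neural networks for the state and the control, and $e$ is the energy of an obstacle problem. Neither function need be convex. For $\gamma,c>0$ and $\underline j:=\inf j$, the Moreau envelope and the penalized objective are

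$$
e_\gamma(\theta):=\min_z\Big\{e(z,\theta_u)+\frac1{2\gamma}\|z-\theta_y\|^2\Big\},\qquad
\phi_c(\theta):=\frac{j(\theta)-\underline j}{c}+e(\theta)-e_\gamma(\theta). \tag{2}
$$

Under the assumptions below, the minimization in (2) is strongly convex. Its solution is denoted by $z_\gamma^*(\theta)$.

### 1.2. Moreau Envelope-Based Methods

The envelope reformulation of (1) is due to Gao et al. [2], and Liu et al. [3] based a single-loop method on it. S2-FOBA is a stochastic method of this type. Its convergence result is [1, Theorem 1], and we know of no proof other than the original one.

That proof uses three lemmas. The first quotes properties of $e_\gamma$ and $z_\gamma^*$ from [3]. The second is a stochastic contraction estimate, for which standard references are given. The third analyzes the two outer updates separately, through their conditional means and variances. The proofs of the third lemma and of the theorem take fourteen numbered displays, and end by checking the coefficients of a seven-term bound.

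### 1.3. Minimax Methods

Penalized bilevel problems can be written as minimax problems; see, e.g., [4, 5]. For nonconvex-strongly-concave problems, Lin, Jin and Jordan [6] analyzed gradient descent ascent by combining an inexact descent estimate with a recursion for the tracking error. Boţ and Böhm [7] treated alternating updates. Better bounds for small batches were obtained in [8] under additional smoothness, and in [9] with a merit function based on function-value gaps.

These results concern a fixed objective and one block of minimizing variables. They do not contain the one-step inequality of [1, Theorem 1]. In particular, descent of the merit function of [9] is a different statement from descent of the one in [1].

### 1.4. Methodology

Our simplification is to finish all estimates of the outer step before averaging. On each sample path, the three proximal points that occur in an iteration lie in one ball around the new inner iterate. The radius of this ball bounds the bias of both outer updates and the next tracking error. The two updates can therefore be treated as a single preconditioned step, and its conditional mean and variance are never needed.

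The tools are not new. The merit function comes from [1], and the minimax viewpoint from the works just cited. Expanding the squared bias, and balancing contraction against drift by a weighted Young inequality, are standard devices that also appear in [1]. Our contribution is the pathwise argument that combines them.

### 1.5. Contributions

- We prove every assertion of [1, Theorem 1]. Its stochastic descent lemma and tracking recursion are replaced by three deterministic inequalities, (10)–(12).
- The only auxiliary result is one elementary lemma, which is proved in full. Weak convexity of the envelope is not used.
- The same proof gives an explicit step-size threshold and works under weaker hypotheses.

### 1.6. Organization

Section 2 recalls the algorithm and writes it in descent-ascent form. Section 3 states and proves the theorem. Section 4 gives two complements that the proof does not need, and section 5 concludes.

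## 2. Preliminaries

### 2.1. The S2-FOBA for Problem (1)

Fix a deterministic starting point $(\theta^0,z^0)$ and deterministic positive sequences $\alpha_k,\beta_k,\eta_k,c_k$. Write $\theta^{k+\frac12}:=(\theta_y^{k+1},\theta_u^k)$. The iteration of [1, Algorithm 2] is

$$
\begin{aligned}
z^{k+1}&=z^k-\eta_k\Big(h^k_{e_y,z}+\tfrac1\gamma(z^k-\theta_y^k)\Big),\\
\theta_y^{k+1}&=\theta_y^k-\alpha_k\Big(\tfrac1{c_k}h^k_{j_y}+h^k_{e_y}-\tfrac1\gamma(\theta_y^k-z^{k+1})\Big),\\
\theta_u^{k+1}&=\theta_u^k-\beta_k\Big(\tfrac1{c_k}h^k_{j_u}+h^k_{e_u}-h^k_{e_u,z}\Big).
\end{aligned} \tag{3}
$$

The six oracles come from two successive mini-batches.

- From the batch $\mathcal T_k$, the oracles $h^k_{j_y}$, $h^k_{e_y}$, $h^k_{e_y,z}$ estimate $\nabla_{\theta_y}j(\theta^k)$, $\nabla_{\theta_y}e(\theta^k)$, $\nabla_{\theta_y}e(z^k,\theta_u^k)$.
- From the batch $\mathcal T_{k+\frac12}$, the oracles $h^k_{j_u}$, $h^k_{e_u}$, $h^k_{e_u,z}$ estimate $\nabla_{\theta_u}j(\theta^{k+\frac12})$, $\nabla_{\theta_u}e(\theta^{k+\frac12})$, $\nabla_{\theta_u}e(z^{k+1},\theta_u^k)$.

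We write $\delta h$ for the error of an oracle $h$, that is, $h$ minus the gradient it estimates.

### 2.2. Minimax Reformulation

Define

$$
F_c(\theta,z):=\frac{j(\theta)-\underline j}{c}+e(\theta)-e(z,\theta_u)-\frac1{2\gamma}\|z-\theta_y\|^2 .
$$

Then $\phi_c(\theta)=\max_zF_c(\theta,z)$, with maximizer $z_\gamma^*(\theta)$ for every $c$. In particular, $\phi_c(\theta)\ge F_c(\theta,\theta_y)\ge0$, and $\phi_c$ is nonincreasing in $c$.

With $D_k:=\operatorname{diag}(\alpha_kI,\beta_kI)$, the iteration (3) reads

$$
z^{k+1}=z^k+\eta_k\nabla_zF_{c_k}(\theta^k,z^k)-\eta_k\,\delta h^k_{e_y,z},\qquad
\theta^{k+1}=\theta^k-D_k(d^k+\xi^k), \tag{4}
$$

where

$$
\begin{aligned}
d^k&:=\Big(\nabla_{\theta_y}F_{c_k}(\theta^k,z^{k+1}),\ \ \nabla_{\theta_u}F_{c_k}(\theta^{k+\frac12},z^{k+1})\Big),\\
\xi^k&:=\Big(\tfrac1{c_k}\delta h^k_{j_y}+\delta h^k_{e_y},\ \ \tfrac1{c_k}\delta h^k_{j_u}+\delta h^k_{e_u}-\delta h^k_{e_u,z}\Big).
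\end{aligned}
$$

## 3. Convergence Analysis for S2-FOBA

### 3.1. Main Results

Let $\mathcal F_k$ and $\mathcal F_{k+\frac12}$ be generated by the batches drawn before $\mathcal T_k$ and before $\mathcal T_{k+\frac12}$, respectively. We work under the hypotheses of [1].

**(A1)** $\underline j>-\infty$, and $e+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$.

**(A2)** $\nabla j$ is $L_j$-Lipschitz and $\nabla e$ is $L_e$-Lipschitz.

**(A3)** The oracle errors from $\mathcal T_k$ have mean zero given $\mathcal F_k$, and those from $\mathcal T_{k+\frac12}$ have mean zero given $\mathcal F_{k+\frac12}$. Their conditional second moments are at most $\sigma_j^2$ for the oracles of $j$, and at most $\sigma_e^2$ for those of $e$.

As printed in [1], each $\sigma$-algebra also contains the current batch. Read literally, this makes the oracles exact, which is a special case of (A3). Both readings are therefore covered.

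The merit function of [1] is

$$
V_k:=\phi_{c_k}(\theta^k)+C_z\|z^k-z_\gamma^*(\theta^k)\|^2,\qquad C_z:=\frac{6(1+L_e^2)}{\gamma-\gamma^2\rho},
$$

and stationarity is measured by

$$
g^k=(g_y^k,g_u^k):=\Big(\nabla_{\theta_y}\phi_{c_k}(\theta^k),\ \nabla_{\theta_u}\phi_{c_k}(\theta^{k+\frac12})\Big).
$$

**Theorem 1** ([1, Theorem 1]). *Assume (A1)–(A3). Let $\gamma\in(0,\frac1{2\rho})$, let $c_k$ be nondecreasing, and let*

$$
\alpha_k=\alpha_0(k+1)^{-p},\qquad\beta_k=\beta_0(k+1)^{-p},\qquad\eta_k=\eta_0(k+1)^{-q},
$$

*where $\frac12<q<1$, $\frac{q+1}2<p<1$ and $0<\eta_0<\bar\eta:=\frac2{L_e+2/\gamma-\rho}$. For all sufficiently small $\alpha_0,\beta_0$, there are constants $C_\sigma,M_V>0$ such that, for all $k,K\ge0$,*

$$
\mathbb E V_{k+1}+\frac{\alpha_k}2\mathbb E\|g_y^k\|^2+\frac{\beta_k}2\mathbb E\|g_u^k\|^2
\le\mathbb EV_k+\Big(\frac{\alpha_k^2}{\eta_k}+\frac{\beta_k^2}{\eta_k}+\eta_k^2\Big)C_\sigma(\sigma_j^2+\sigma_e^2), \tag{5}
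$$

$$
\mathbb EV_{K+1}+\sum_{k=0}^K\Big(\frac{\alpha_k}2\mathbb E\|g_y^k\|^2+\frac{\beta_k}2\mathbb E\|g_u^k\|^2\Big)\le V_0+M_V. \tag{6}
$$

*Moreover, $\min_{0\le k\le K}\mathbb E\big[\|g_y^k\|+\|g_u^k\|\big]=\mathcal O\big(K^{-(1-p)/2}\big)$.*

### 3.2. A Useful Lemma

Put

$$
\mu:=\frac1\gamma-\rho>0,\qquad L:=\frac{L_j}{c_0}+2L_e+\frac2\gamma,\qquad\kappa:=\frac L\mu\ge1 .
$$

Then $\mu\bar\eta\le1$, and $\nabla F_c$ is $L$-Lipschitz in $(\theta,z)$ for every $c\ge c_0$. The following estimates are classical; compare [10, Chapter 1] and [6, Lemma 4.3]. We derive each from the one before it.

**Lemma 2.** *Let $c\ge c_0$, $0<\eta\le\bar\eta$ and $T_\theta(z):=z+\eta\nabla_zF_c(\theta,z)$. For all $\theta,\theta',z,z'$,*

$$
\|T_\theta(z')-T_\theta(z)\|\le(1-\mu\eta)\|z'-z\|, \tag{7}
$$

$$
\|z_\gamma^*(\theta')-z_\gamma^*(\theta)\|\le\kappa\|\theta'-\theta\|, \tag{8}
$$

$$
\big|\phi_c(\theta')-\phi_c(\theta)-\langle\nabla_\theta F_c(\theta,z_\gamma^*(\theta)),\theta'-\theta\rangle\big|\le L\kappa^2\|\theta'-\theta\|^2. \tag{9}
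$$

*In particular, $\phi_c$ is differentiable and $\nabla\phi_c(\theta)=\nabla_\theta F_c(\theta,z_\gamma^*(\theta))$.*

*Proof.* If $e(\cdot,\theta_u)$ is $C^2$, the Jacobian of $T_\theta$ is symmetric with eigenvalues in $[1-\eta(L_e+1/\gamma),\,1-\mu\eta]$. The condition $\eta\le\bar\eta$ says that the left endpoint is at least $-(1-\mu\eta)$, which gives (7). In general, mollify $e(\cdot,\theta_u)$ and pass to the limit: the constants $\rho$ and $L_e$ are preserved, and the gradients converge pointwise.

Now let $z=z_\gamma^*(\theta)$ and $z'=z_\gamma^*(\theta')$. These are fixed points of $T_\theta$ and $T_{\theta'}$, so

$$
\|z'-z\|=\|T_{\theta'}(z')-T_\theta(z)\|\le\eta L\|\theta'-\theta\|+(1-\mu\eta)\|z'-z\|,
$$

which is (8). Finally, since $\nabla_zF_c(\theta,z)=0$, the left side of (9) is the absolute first-order Taylor remainder of $F_c$ from $(\theta,z)$ to $(\theta',z')$. By (8), it is at most $\frac L2(1+\kappa^2)\|\theta'-\theta\|^2\le L\kappa^2\|\theta'-\theta\|^2$. ∎

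### 3.3. Proof of Theorem 1

We show that it suffices to take

$$
\alpha_0+\beta_0\le\frac{\eta_0}{2M},\qquad\text{where}\quad M:=\frac1\mu\max\Big\{\frac{L^2}{4C_z},\ 2\kappa^2(L+4C_z)\Big\}.
$$

Fix $k$ and drop it from $\alpha,\beta,\eta,c,D,d,\xi,g$. Since $p>q$, we have $\alpha+\beta\le\eta/(2M)$. Write $\langle v,w\rangle_D:=\langle v,Dw\rangle$, with norm $\|\cdot\|_D$, and set

$$
a:=\mu\eta\in(0,1],\qquad r:=\|z^{k+1}-z_\gamma^*(\theta^k)\|,\qquad s:=\kappa\|\theta^{k+1}-\theta^k\|.
$$

**A pathwise inequality.** By (8), the points $z_\gamma^*(\theta^k)$, $z_\gamma^*(\theta^{k+\frac12})$ and $z_\gamma^*(\theta^{k+1})$ all lie within $r+s$ of $z^{k+1}$. Applying (9) to the two half steps, and using $\phi_{c_{k+1}}\le\phi_c$, we get

$$
V_{k+1}\le\phi_c(\theta^k)-\langle g,d+\xi\rangle_D+Ls^2+C_z(r+s)^2. \tag{10}
$$

By the gradient formula in Lemma 2, each block of $g-d$ has norm at most $L(r+s)$. Since $(\alpha+\beta)L^2\le2aC_z$,

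$$
\tfrac12\|g-d\|_D^2\le aC_z(r+s)^2. \tag{11}
$$

Add (10) and (11). The term $-\langle g,d\rangle_D$ appears on both sides and cancels. Using $(r+s)^2\le(1+a)(r^2+s^2/a)$ and $a\le1$, we obtain

$$
V_{k+1}+\tfrac12\|g\|_D^2+\tfrac12\|d\|_D^2\le\phi_c(\theta^k)+C_z(1+a)^2r^2-\langle g,\xi\rangle_D+\frac{L+4C_z}{a}\,s^2 .
$$

By (4), $s^2\le2\kappa^2\big((\alpha+\beta)\|d\|_D^2+\|D\xi\|^2\big)$. The last term above is therefore at most $\frac12\|d\|_D^2+\frac M\eta\|D\xi\|^2$. Hence, whatever the oracle errors are,

$$
V_{k+1}+\tfrac12\|g\|_D^2\le\phi_c(\theta^k)+C_z(1+a)^2r^2-\langle g,\xi\rangle_D+\frac M\eta\|D\xi\|^2. \tag{12}
$$

**Taking expectations.** By (A2), (A3) and induction, the iterates are square integrable. By (8) and (9), every term in (12) is then integrable.

Since $g_y$ is $\mathcal F_k$-measurable and $g_u$ is $\mathcal F_{k+\frac12}$-measurable, $\mathbb E\langle g,\xi\rangle_D=0$. The triangle inequality in mean square gives

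$$
\mathbb E\|D\xi\|^2\le(\alpha^2+\beta^2)(\sigma_j/c_0+2\sigma_e)^2 .
$$

By (4), $z^{k+1}=T_{\theta^k}(z^k)-\eta\,\delta h^k_{e_y,z}$, and the error has mean zero given $\mathcal F_k$. Thus (7) gives

$$
\mathbb Er^2\le(1-a)^2\,\mathbb E\|z^k-z_\gamma^*(\theta^k)\|^2+\eta^2\sigma_e^2 .
$$

As $(1+a)^2(1-a)^2\le1$, the expectation of (12) yields (5) with $C_\sigma:=4C_z+M(c_0^{-2}+4)$.

**Summation.** The error terms in (5) are summable, because $2p-q>1$ and $2q>1$. Telescoping gives (6), with $M_V$ any positive upper bound for their sum. Since $V_{K+1}\ge0$, it follows that

$$
\tfrac12\min\{\alpha_0,\beta_0\}\,(K+1)^{1-p}\min_{0\le k\le K}\mathbb E\|g^k\|^2\le V_0+M_V .
$$

The rate now follows from $\big(\mathbb E[\|g_y^k\|+\|g_u^k\|]\big)^2\le2\,\mathbb E\|g^k\|^2$. ∎

## 4. Extensions

### 4.1. Weaker Assumptions

The proof uses weak convexity of $e$ only in $\theta_y$, and it uses the restriction on $\gamma$ only through $\mu>0$. The value of $C_z$ plays no role. Theorem 1 therefore holds if each $e(\cdot,\theta_u)$ is $\rho$-weakly convex, for every $\gamma\in(0,1/\rho)$ and every weight $C_z>0$. Moreover, (5) holds for arbitrary deterministic step sizes with $\eta_k\le\bar\eta$ and $\alpha_k+\beta_k\le\eta_k/(2M)$.

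### 4.2. Sharpness of the Noise Term

The radius $r+s$ is a coarse bound, and it produces the factor $1/\eta_k$ in (5). The following example shows that no finer argument can remove this factor.

**Example 1 (A kink in the proximal map).** Let $\theta\in\mathbb R^2$, $j\equiv0$, $e(\theta)=\frac12\max\{\theta_y,0\}^2$, $\rho=\frac14$ and $\gamma=c_0=1$. Then $z_\gamma^*(\theta)=\frac34\theta_y-\frac14|\theta_y|$. Let $h^0_{j_y}=\pm1$ with equal probabilities, and let the other oracles be exact. Take $\eta_0\le\frac12$, $\theta^0=0$ and $z^0=\alpha_0/(16\eta_0)$, so that $V_0=C_z(z^0)^2$.

One iteration gives $z^1=z^0-\alpha_0/8\ge0$ and $\theta_y^1=-\alpha_0(z^1\pm1)$. Thus $\mathbb E\theta_y^1\le0$ and $\mathbb E|\theta_y^1|\ge\alpha_0$, so $\mathbb Ez_\gamma^*(\theta^1)\le-\alpha_0/4$. By Jensen's inequality,

$$
\mathbb EV_1\ge C_z\Big(z^0+\frac{\alpha_0}8\Big)^2\ge V_0+\frac{C_z}{64}\,\frac{\alpha_0^2}{\eta_0}.
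$$

Now take $\alpha_0=\beta_0=\varepsilon\eta_0$ with a small fixed $\varepsilon>0$, and let $\eta_0\to0$. The expected increase of the merit function is then not $\mathcal O(\alpha_0^2+\beta_0^2+\eta_0^2)$.

## 5. Conclusions and Perspectives

The convergence theorem for S2-FOBA follows by averaging and summing the deterministic inequality (12). That inequality needs only the contraction of a gradient step and a Taylor expansion. Since it holds for arbitrary oracle errors, it may also be useful for biased or dependent sampling, including the quasi-Monte Carlo sampling used in the experiments of [1]. We have not pursued this here.
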